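# Minimax Bandlet Estimation of Images with an Unknown Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise $\mathbf C^\alpha$ image with $\mathbf C^\alpha$ edges, $\alpha>1$, is convolved with an unknown kernel of unknown width and observed in white noise of level $\sigma$. If the kernel has $\beta\ge0$ derivatives at its own scale, we prove that the minimax quadratic risk is exactly of order $\sigma^{2\gamma/(\gamma+1)}$, where $\gamma=\min(\alpha,\beta+3/2)$. An adaptive bandlet estimator, computed in polynomial time, attains this rate for every $\beta\ge0$ when $\alpha\ge2$, and for $\beta\ge(\alpha-1)/2$ when $\alpha<2$. The earlier bandlet bound lost a logarithmic factor and required a $\mathbf C^\alpha$ kernel.

## 1. Introduction

Dossal, Le Pennec and Mallat (2011) proved that thresholding in a best bandlet basis estimates a $\mathbf C^\alpha$ geometrically regular image with a risk $O\big((|\log\sigma|\sigma^2)^{\alpha/(\alpha+1)}\big)$. Their estimator adapts to $\alpha$, runs in polynomial time, and tolerates an unknown blur whose kernel is itself $\mathbf C^\alpha$. This paper removes the logarithm and determines how much regularity the kernel needs. The rate $\sigma^{2\alpha/(\alpha+1)}$ survives the blur if and only if the kernel has at least $\alpha-3/2$ derivatives. Below this threshold a slower rate appears. For $\alpha\ge2$, a single polynomial time estimator is minimax on both sides of the threshold, uniformly in the width of the blur.

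Section 2 defines the image class. It extends the model of Korostelev and Tsybakov (1993), and its blurred version due to Le Pennec and Mallat (2005), by allowing irregular kernels and tangent edges. Earlier estimators are reviewed there.

Section 3 gives an oracle inequality for selection among weighted dictionaries, in the line of Barron, Birgé and Massart (1999). It is used to find the minimax rate for all $\alpha>1$ and $\beta\ge0$, even when the kernel is only a measure.

Section 4 constructs the bandlet models, states their approximation property and describes the selection algorithm. It ends with the main result, Theorem 4, on the adaptive minimaxity of the bandlet estimator. The longer proofs are in the Appendices.

## 2. Estimation of blurred images

### 2.1. White noise model and notation

We observe $dX=f\,dx+\sigma\,dW$ on $[0,1]^2$, with $\sigma\le1/4$ known. In other words we have access to $X(\phi)=\langle f,\phi\rangle+\sigma W(\phi)$, where $W$ is the isonormal Gaussian process on $L^2([0,1]^2)$. The norm of this space is written $\|\cdot\|$, and that of $L^2(\mathbb R^2)$ is written $\|\cdot\|_2$. We set
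$$J=\lceil\log_2(1/\sigma)\rceil,\qquad \langle k\rangle=\max(1,|k|),\qquad \Delta_y\phi=\phi(\cdot+y)-\phi .$$

The $\mathbf C^\alpha$ norm controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm, of exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. Distances in the image plane are taken in the sup norm. For a square $Q$, $3Q$ is the concentric square with three times its side. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $\alpha,\beta,p,q,L$ introduced below.

### 2.2. Minimax risk and blurred geometrically regular images

Fix $\alpha>1$, $L\ge1$ and an integer $q\ge1$. A *horizon* is a function $a(x)\mathbf 1\{x_2>g(x_1)\}$, or the same with the coordinates exchanged, where $\|a\|_{\mathbf C^\alpha(\mathbb R^2)}\le L$ and $\|g\|_{\mathbf C^\alpha(\mathbb R)}\le L$.

**Definition 1.** A function $u$ vanishing outside $[-2,3]^2$ is a *scene* if there is a nonempty set $Z\subset[-2,3]^2$ of at most $L$ points with the following property. For each $x\in[-2,3]^2\setminus Z$, on the square of centre $x$ and half-side $\operatorname{dist}(x,Z)/L$, $u$ is almost everywhere the sum of at most $q$ horizons and of a function whose $\mathbf C^\alpha(\mathbb R^2)$ norm is at most $L$.

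A function $\kappa$ is called *$\beta$-regular with constant $L$* if
$$\|\kappa\|_2\le L\qquad\text{and}\qquad\|\Delta_y^{\lfloor\beta\rfloor+1}\kappa\|_2\le L|y|^\beta\quad\text{for all }y.\tag{1}$$
This is a ball of $L^2$ for $\beta=0$, and of the Besov space $B^\beta_{2,\infty}$ for $\beta>0$. Up to the constant, the condition weakens as $\beta$ decreases.

**Definition 2.** The class $\mathcal G=\mathcal G(\alpha,\beta,q,L)$ consists of the restrictions to $[0,1]^2$ of the functions $u\star h$, where

- $u$ is a scene;
- either $h=\delta$, or $h=s^{-2}\kappa(\cdot/s)$ for some $s\in(0,1]$;
- $\kappa$ is supported in $[-1,1]^2$ and satisfies (1).

The class $\mathcal G^+$ is defined in the same way, except that $\kappa$ may be a signed measure and the total variation norm replaces $\|\cdot\|_2$ in (1).

By the Cauchy–Schwarz inequality, $\mathcal G\subset\mathcal G^+$ after enlarging $L$. Every bounded kernel is $0$-regular. The indicator of a disc, which models defocus, is $1/2$-regular. With $\beta=0$, the class $\mathcal G^+$ allows every probability measure on $[-1,1]^2$, for instance a motion blur along an arbitrary path.

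The images of Dossal, Le Pennec and Mallat (2011) correspond to $q=1$ and $\beta=\alpha$. Indeed, let $u$ be $\mathbf C^\alpha$ outside finitely many regular $\mathbf C^\alpha$ arcs that do not meet tangentially. We regard $u$ as given around the unit square, so that the convolution is defined, and cut it off smoothly outside $[-1,2]^2$. Put the endpoints and intersections of the arcs in $Z$. For large $L$, each square in Definition 1 meets at most one arc, which is a graph there, and Whitney's theorem extends $u$ from either side of it. Their condition $\|h\|_{\mathbf C^\alpha}\le s^{-2-\alpha}$ implies (1) with $\beta=\alpha$. If $s>1$, it makes $f$ uniformly $\mathbf C^\alpha$, a case covered by $h=\delta$. Taking $q>1$ also allows cusps, and up to $q$ edges that touch or run arbitrarily close together.

We study the minimax risk $\inf_F\sup_fE\|F-f\|^2$ over these classes. The target is the blurred image $f$, and the supremum includes all widths $s$.

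### 2.3. Edge based and bandlet estimation

For sharp edges and known $\alpha$, Korostelev and Tsybakov (1993) obtain the minimax rate $\sigma^{2\alpha/(\alpha+1)}$. The wedgelet estimator of Donoho (1999) adapts to edge regularities $\alpha\le2$, up to a logarithm. Imaizumi and Fukumizu (2022) treat arbitrary regularities with least squares over neural networks, also up to logarithms and without an optimization guarantee. Cuvelle-Magar and Mallat (2025) conjecture that a scattering estimator is minimax for $\alpha\le2$. In compression, the surflet coder of Chandrasekaran, Wakin, Baron and Baraniuk (2009) is optimal for piecewise constant horizon functions and nearly optimal for piecewise smooth ones. All these results concern sharp edges.

Blur has also been studied as an inverse problem. Goldenshluger and Zeevi (2006) recover a convex boundary through a known kernel, and Hall and Qiu (2007) estimate the kernel itself.

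The closest works are the bandlet approximation theorems of Le Pennec and Mallat (2005) and of Mallat and Peyré (2008), and the estimation theorem that Dossal, Le Pennec and Mallat (2011) deduce from the latter. They assume a $\mathbf C^\alpha$ kernel. We know of no earlier minimax result for the classes above with less regular kernels.

## 3. Penalized estimator and model selection

### 3.1. Penalized empirical error in weighted dictionaries

A *model* $\mathfrak m$ is a finite family of atoms $e_k\in L^2([0,1]^2)$ with weights $w_k\in\{0\}\cup[1,\infty)$, such that $\|e_k\|\le1$ whenever $w_k>0$. No orthogonality is required. Consider a finite collection of models with code lengths $\Lambda_{\mathfrak m}$ satisfying $\sum_{\mathfrak m}e^{-\Lambda_{\mathfrak m}}\le1$. For a coefficient vector $\theta$ on $\mathfrak m$, put
$$f_\theta=\sum_k\theta_ke_k,\qquad D_{\mathfrak m}=\sum_ke^{-w_k},\qquad \operatorname{pen}(\mathfrak m,\theta)=\sigma^2(\Lambda_{\mathfrak m}+2D_{\mathfrak m})+\sigma\sum_kw_k|\theta_k| .$$
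All minima over $(\mathfrak m,\theta)$ below are restricted to $\max_k|\theta_k|\le1/\sigma$. The estimator is $F=f_{\hat\theta}$, where $(\hat{\mathfrak m},\hat\theta)$ minimizes
$$\|f_\theta\|^2-2X(f_\theta)+9\operatorname{pen}(\mathfrak m,\theta)\tag{2}$$
up to an additive error $\sigma^2$.

**Theorem 1.** *For every $f\in L^2([0,1]^2)$,*
$$E\|F-f\|^2\le2\min_{\mathfrak m,\theta}\Big(\|f-f_\theta\|^2+9\operatorname{pen}(\mathfrak m,\theta)\Big)+8\sigma^2 .$$

This is a variant of known $\ell^1$ oracle inequalities (Huang, Cheang and Barron, 2008; Massart and Meynet, 2011), and we claim no novelty for it. Appendix A gives a short proof based on Maurey's random rounding (Pisier, 1981).

### 3.2. Minimax rate under an unknown blur

**Theorem 2.** *Let $\alpha>1$, $\beta\ge0$, $q\ge1$ and $\gamma=\min(\alpha,\beta+3/2)$. There is $L_0(\alpha,\beta)$ such that, for $L\ge L_0$ and $\sigma\to0$,*
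$$\inf_F\sup_{f\in\mathcal G}E\|F-f\|^2\ \asymp\ \inf_F\sup_{f\in\mathcal G^+}E\|F-f\|^2\ \asymp\ \sigma^{2\gamma/(\gamma+1)} .$$
*When $\beta+3/2\le\alpha$, the lower bound holds even if the scene is a known disc, the width is known, and the kernel is a probability density.*

The proof is in Appendix B. The number $3/2$ is the decay exponent of the Fourier transform of a disc. In particular, if only the support and the total variation of the kernel are bounded, the minimax rate is $\sigma^{6/5}$ for every $\alpha\ge3/2$.

The upper bound in Theorem 2 selects among exponentially many scenes. The next section replaces this search by local computations, which estimate neither the scene nor the kernel.

## 4. Best geometry estimation and bandlets

### 4.1. Dictionary of bandlet models

The construction depends only on $\sigma$ and on two integers $p\ge2$ and $q\ge1$. A model first fixes the global parameters
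$$\hat\alpha\in[1,p]\cap J^{-1}\mathbb Z,\qquad\vartheta\in\{1-1/n:\ n=2,\dots,J\},$$
and powers of two $b\in[2^{-2J},2^J]$ and $R,r,\omega\in[1,2^J]$. There are $N_0=O(J^6)$ such choices.

**Flows and bandlets.** Let $Q$ be a dyadic square of side $t$ and centre $c$. A *flow* on $Q$ is a curve $x_2=P(x_1)$ with
$$P(x_1)=t^{\hat\alpha}\sum_{j=0}^{p-1}z_j\Big(\frac{x_1-c_1}{t}\Big)^j,\qquad z_j\in\mathbb Z,\quad|z_j|\le2^{(2p+1)J},\tag{3}$$
or the same with the coordinates exchanged. We write all formulas for the first orientation. Following Le Pennec and Mallat (2005), we warp a separable basis along the flow. Set
$$\xi=\frac{x_1-c_1}t,\qquad\eta=\frac{x_2-P(x_1)}b,\qquad B=\{x\in Q:|\eta|\le1\},$$
$$e_{m,k}(x)=(2tb)^{-1/2}\,\mathbf 1_B(x)\cos\frac\pi4(m\xi+k\eta-1),\qquad(m,k)\in\mathbb Z^2 .$$
The band $B$ has area at most $2tb$, so $\|e_{m,k}\|\le1$. The cosines form an orthogonal basis of $L^2([-4,4]^2)$, the Hartley basis, and hence $\|\sum\theta_{m,k}e_{m,k}\|^2\le16\sum\theta_{m,k}^2$.

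For $n\ge0$ let
$$I_n=\Big\{(m,k):\ |k|\le2^nr,\ \ |m|\le2^n\omega\max\big(1,(r/\langle k\rangle)^\vartheta\big)\Big\}.$$
The family $\mathcal B(Q,P,r,\omega)$ consists of the $e_{m,k}$ with $(m,k)\in I_{2J}$. The weight $w_{m,k}$ is $2n$, where $n$ is the first index with $(m,k)\in I_n$. Since $\vartheta<1$, we have $\#I_n\le C_\vartheta4^nr\omega$. Since $e^2>4$,
$$\sum e^{-w_{m,k}}\le C'_\vartheta\,r\omega .\tag{4}$$

**Trees.** The geometry of a model is a quadtree of $[0,1]^2$ of depth at most $2J$. Each node has $q$ slots, and each slot is empty or holds a flow. A leaf $Q$ is of one of two kinds.

- An *ordinary* leaf carries the tensor Chebyshev polynomials of $Q$ of degree at most $p+\lfloor Rt\rfloor$ in each variable. For each of its flows, it also carries these polynomials multiplied by $\mathbf 1\{\eta>1\}$, and the family $\mathcal B(Q,P,r,\omega)$. All the polynomial atoms have weight $0$.
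- A *junction* carries only $\mathcal B(Q,P,R,R)$, with $P\equiv c_2$.

The atoms of the model are those of its leaves, extended by zero.

**Code length.** The flows of internal nodes serve only to predict those of their children, as in the surflet coder of Chandrasekaran et al. (2009). Given a flow of $Q$, suppose that the same slot of the parent holds a flow of the same orientation. Expand the parent's polynomial in the form (3) on $Q$, with real coefficients, and let $z_j^+$ be the nearest integers. Otherwise let $z^+_j=0$. Define
$$\Lambda_{\mathfrak m}=\log N_0+\sum_{\text{nodes }Q}\Big[(q+1)\log3+\sum_{\text{flows of }Q}\ \sum_{j<p}\log\big(3(1+|z_j-z_j^+|)^2\big)\Big].$$
A node is internal, ordinary or a junction. A slot is empty or has one of two orientations. Moreover $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$. Summing from the leaves upwards therefore gives $\sum_{\mathfrak m}e^{-\Lambda_{\mathfrak m}}\le1$.

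### 4.2. Approximation in bandlet models

**Theorem 3.** *Let $1<\alpha\le p$ and $\beta\ge0$, and assume that*
$$\alpha\ge2\qquad\text{or}\qquad\beta\ge(\alpha-1)/2 .\tag{5}$$
*Let $\gamma=\min(\alpha,\beta+3/2)$. Then every $f\in\mathcal G(\alpha,\beta,q,L)$ satisfies*
$$\min_{\mathfrak m,\theta}\Big(\|f-f_\theta\|^2+\operatorname{pen}(\mathfrak m,\theta)\Big)\lesssim\sigma^{2\gamma/(\gamma+1)} .$$

The proof, in Appendix C, uses two mechanisms. When the blur is thin, the profile of an edge varies slowly along the flow, and the atoms of weight zero suffice. When the blur is wide, each bandlet coefficient is controlled by the product of a Fourier coefficient of the scene and one of the kernel. Both sequences are square summable, so their product has a small $\ell^1$ tail, which is what the penalty measures.

There are exponentially many models, but the tree structure makes the minimization tractable. The algorithm below is the bottom-up search of Donoho (1997), with a state passed from parent to child as in Romberg, Wakin and Baraniuk (2002).

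**Lemma 1.** *The criterion (2) can be minimized within $\sigma^2$ using $\sigma^{-O(p^2q)}$ observations $X(e)$ and arithmetic operations, with an absolute constant in the exponent.*

*Proof.* Fix the global parameters. Call *state* of a node the content of its slots. There are $2^{O(J)}$ squares and $2^{O(p^2qJ)}$ states.

Atoms of different leaves have disjoint supports. Hence (2) is a sum of one term per leaf and of one code term per node, and a code term depends only on the states of the node and of its parent.

For a given leaf, kind and state, we minimize a convex quadratic form plus a weighted $\ell^1$ norm over a box. Let $\Gamma$ be the Gram matrix and $\rho$ the Euclidean diameter of the box. After $n$ proximal gradient steps the error is at most $\rho^2\operatorname{tr}\Gamma/n$ (Beck and Teboulle, 2009, Theorem 3.1). A step consists of a matrix product, a soft thresholding and a clipping. The dimension, $\rho$ and $\operatorname{tr}\Gamma$ are polynomial in $1/\sigma$, so the accuracy $2^{-4J-1}\sigma^2$ is reached in polynomial time. The entries of $\Gamma$ do not depend on the data. Because $\theta$ is bounded, they are needed only to polynomial accuracy, which a quadrature provides.

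For a square in a given state, the best cost of its subtree is the smallest of three numbers: its two leaf costs, and the sum over its four children of their best cost, code term included, minimized over their states. We compute these values from the finest squares upwards, and then minimize over the state of the root and the global parameters. A tree has at most $2^{4J}$ leaves, so the total error is at most $\sigma^2$. ∎

### 4.3. Bandlet estimator

**Theorem 4.** *Fix integers $p\ge2$ and $q\ge1$, and let $F$ be the estimator (2) over the bandlet models. It depends only on $X,\sigma,p,q$ and is computed in time polynomial in $1/\sigma$. Let $1<\alpha\le p$ and $\beta\ge0$ satisfy (5), and let $L\ge1$. There is a constant $C$ such that, for all $\sigma\le1/4$,*
$$\sup_{f\in\mathcal G(\alpha,\beta,q,L)}E\|F-f\|^2\le C\sigma^{\frac{2\gamma}{\gamma+1}},\qquad\gamma=\min\Big(\alpha,\ \beta+\frac32\Big).$$
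*For $L\ge L_0(\alpha,\beta)$, this is the minimax rate.*

*Proof.* Insert the bound of Theorem 3 in Theorem 1. Lemma 1 gives the running time and Theorem 2 the lower bound. ∎

With $q=1$ and $\beta=\alpha$, this is the theorem of Dossal, Le Pennec and Mallat (2011) without its logarithm, for every $\alpha>1$. The same risk $\sigma^{2\alpha/(\alpha+1)}$ is obtained as soon as $\beta\ge\max(\alpha-3/2,(\alpha-1)/2)$. For example, a $\mathbf C^2$ image defocused by an unknown amount is estimated at the rate $\sigma^{4/3}$, although the kernel is discontinuous.

The degree of the polynomial in Lemma 1 is larger than that of the original bandlet algorithm, and we do not treat $\alpha\le1$. For $\mathcal G^+$, and for $\mathcal G$ with $1<\alpha<2$ and $\beta<(\alpha-1)/2$, Theorem 2 gives the exact rate, but we have not shown that it is attained in polynomial time.

## Appendix A. Proof of Theorem 1

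For a set $S$ of atoms of $\mathfrak m$, let $\Pi_S$ be the orthogonal projector on the span of $f$ and of these atoms, and let $w(S)=\sum_{k\in S}w_k$. Put
$$\Xi=\max_{\mathfrak m,S}\Big(\tfrac14\|\Pi_SW\|^2-\Lambda_{\mathfrak m}-2D_{\mathfrak m}-w(S)\Big).$$
Since $E\exp(\|\Pi_SW\|^2/4)\le2^{(\#S+1)/2}$,
$$Ee^\Xi\le\sqrt2\sum_{\mathfrak m}e^{-\Lambda_{\mathfrak m}-2D_{\mathfrak m}}\prod_k\big(1+\sqrt2e^{-w_k}\big)\le\sqrt2 .$$
Thus $E\,\Xi\le\log\sqrt2$. For any vector $\theta'$ with support $S$,
$$\begin{aligned}2\sigma W(f_{\theta'}-f)&\le\tfrac12\|f_{\theta'}-f\|^2+2\sigma^2\|\Pi_SW\|^2\\&\le\tfrac12\|f_{\theta'}-f\|^2+8\sigma^2\big(\Xi+\Lambda_{\mathfrak m}+2D_{\mathfrak m}+w(S)\big).\end{aligned}\tag{6}$$

Now fix the noise and a vector $\theta$, and draw $\theta'$ with independent coordinates as follows. If $w_k>0$ and $|\theta_k|<\sigma$, then $\theta_k'$ equals $\sigma\operatorname{sign}\theta_k$ with probability $|\theta_k|/\sigma$, and $0$ otherwise. The other coordinates are unchanged. The mean $E'$ over this draw satisfies $E'\theta'=\theta$ and
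$$E'\|f_{\theta'}-f\|^2\le\|f_\theta-f\|^2+\sigma\sum w_k|\theta_k|,\qquad\sigma^2E'w(S)\le\sigma\sum w_k|\theta_k| .$$
Averaging (6) gives, simultaneously for all $(\mathfrak m,\theta)$,
$$2\sigma W(f_\theta-f)\le\tfrac12\|f_\theta-f\|^2+9\operatorname{pen}(\mathfrak m,\theta)+8\sigma^2\Xi .$$
Up to a term independent of $(\mathfrak m,\theta)$, the criterion (2) equals $\|f_\theta-f\|^2-2\sigma W(f_\theta-f)+9\operatorname{pen}(\mathfrak m,\theta)$. Hence, for each fixed admissible $(\mathfrak m,\theta)$,
$$\tfrac12\|F-f\|^2-8\sigma^2\Xi\le\|f_\theta-f\|^2-2\sigma W(f_\theta-f)+9\operatorname{pen}(\mathfrak m,\theta)+\sigma^2 .$$
Take expectations and use $2+16\log\sqrt2<8$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Preliminaries

In this appendix and the next, $\sigma$ is small and
$$M=\sigma^{-2/(\gamma+1)},\qquad\epsilon=M^{-\gamma}=\sigma^2M .$$
The target rate is $\epsilon$. Let $R\asymp\sqrt M$ be a power of two. We have $M\le2^J$ and $J\lesssim R$. Since $\gamma\le\beta+3/2$,
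$$R^{-\beta-1/2}\lesssim M^{(1-\gamma)/2}=\sigma M .\tag{7}$$

Given a scene, call a dyadic square of side $t\le1$ and centre $c$ *singular* if $\operatorname{dist}(c,Z)<2Lt$. There are $O(1)$ singular squares of each size. Start from the unit squares of $[-2,3]^2$ and split the singular squares recursively. We call the nonsingular squares so produced *Whitney squares*. There are $O(1)$ of each size, and they cover $[-2,3]^2\setminus Z$. For each of them, the decomposition of Definition 1 holds on $3Q$.

**Lemma 2.** *A scene satisfies $\|\Delta_yu\|_2^2\lesssim|y|$. Consequently, if a measure $\nu$ has total mass zero and a support of diameter $\rho$, then $\|u\star\nu\|_2\lesssim\rho^{1/2}\|\nu\|_{TV}$.*

*Proof.* Since $u$ is bounded with bounded support, we may assume $|y|\le1$. On a Whitney square of side $t\ge|y|$, we have $|\Delta_yu|\lesssim|y|$ outside a set of area $O(t|y|)$, because the amplitudes and the graphs are Lipschitz. These squares contribute $O(|y|)$ in total. The smaller ones have total area $O(|y|^2)$. Outside $[-2,3]^2$, $\Delta_yu$ is supported on a set of area $O(|y|)$.

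For the second claim, choose $y_0$ in the support of $\nu$ and write $u\star\nu=\int[u(\cdot-y)-u(\cdot-y_0)]\,d\nu(y)$. ∎

When approximating $f$, **we may assume that $s$ is a power of two in $[\epsilon,1]$.** Indeed, if $h=\delta$ or $s<\epsilon$, replace $h$ by a smooth kernel of width $\epsilon$ with the same integral. By Lemma 2, this changes $f$ by $O(\sqrt\epsilon)$ in norm. Rounding $s$ up to a power of two changes the constant in (1) by a bounded factor.

### B.2. Upper bound

We use the entropy bound of Kolmogorov and Tikhomirov (1959): a $\mathbf C^\alpha$ ball on $[0,1]^d$ has uniform $\rho$-entropy $O(\rho^{-d/\alpha})$. On a cube of side $t\le1$, subtracting a Taylor polynomial and rescaling gives $O(t^d\rho^{-d/\alpha}+\log(2/\rho))$.

Describe a scene by listing its $O(J)$ Whitney squares of side $t\ge\sqrt\epsilon$. On each of them, give the smooth part and the amplitudes with accuracy $\sqrt\epsilon$, and the graphs with accuracy $\epsilon$. The squared error is $O(\epsilon)$. The number of bits is $O(\epsilon^{-1/\alpha}+J^2)=O(M)$. So the scenes have an $O(\sqrt\epsilon)$-net in $L^2(\mathbb R^2)$ of cardinality $e^{O(M)}$. Doubling the radius, we may take its elements to be scenes.

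Expand $\kappa=\sum_{j\ge0}\sum_kc_{jk}\psi_{jk}$ in compactly supported orthogonal wavelets of regularity larger than $\beta$, normalized in $L^1$. Level $0$ includes the scaling functions. Only $O(4^j)$ wavelets of level $j$ meet $[-1,1]^2$, and
$$\sum_k|c_{jk}|\lesssim2^{-j\beta}.$$
For $\beta=0$ this follows from the bounded overlap of the supports. For $\beta>0$ it is the wavelet characterization of $B^\beta_{1,\infty}$ (Meyer, 1992).

Take one model for each scene $v$ of the net and each dyadic $s\in[\epsilon,1]$, with a common code length $O(M)$. Its atoms are the restrictions to $[0,1]^2$ of
$$e_{jk}=c\,2^{j/2}\,v\star\big(s^{-2}\psi_{jk}(\cdot/s)\big),\qquad j\le2J,$$
with weights $w_{jk}=2(j-\log_2R)_+$. By Lemma 2, $\|e_{jk}\|\le1$ for a small constant $c$. Also $D_{\mathfrak m}\lesssim R^2\asymp M$.

Choose $v$ with $\|u-v\|_2^2\lesssim\epsilon$, so that $\|f-v\star h\|^2\lesssim\epsilon$. The coefficients of $v\star h$ satisfy $\sum_k|\theta_{jk}|\lesssim2^{-j(\beta+1/2)}$. Dropping the levels $j>2J$ costs $O(\sigma)$ in norm. By (7),
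$$\sigma\sum w_{jk}|\theta_{jk}|\lesssim\sigma R^{-\beta-1/2}\lesssim\epsilon .$$
Theorem 1 gives a risk $O(\epsilon)$ on $\mathcal G^+$, hence on $\mathcal G$.

### B.3. Lower bound

Both classes contain a $\mathbf C^\alpha$ ball of functions supported in the unit square. Its minimax risk is of order $\sigma^{2\alpha/(\alpha+1)}$ (Korostelev and Tsybakov, 1993). It remains to prove the bound with $\beta+3/2$ in place of $\alpha$.

Let $u$ be the indicator of the disc of radius $1/8$ centred at $(1/2,1/2)$, and let $s=1/4$. Let $h_0$ be a smooth probability density supported in $[-1/4,1/4]^2$, with $h_0\ge1$ on $[0,1/8]^2$. Let $\psi$ be the Laplacian of a nonzero smooth function $\varphi$ supported in $(0,1)^2$. For $n$ a multiple of $8$, put
$$h_\theta=h_0+\sum_k\theta_k\psi(n\cdot-k),\qquad k\in\{0,\dots,n/8-1\}^2,\qquad|\theta_k|\le\rho=cn^{-\beta}.$$
For small $c$, these are probability densities. The differences of order $\lfloor\beta\rfloor+1$ of the perturbation are bounded by $C\rho\min(1,n|y|)^{\lfloor\beta\rfloor+1}\lesssim|y|^\beta$. So for large $L$ the images $u\star h_\theta$ belong to both classes. They are supported in the unit square.

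Let $\Gamma$ be the Gram matrix of the functions $g_k=u\star\psi(n\cdot-k)$. With the Euclidean norm on frequencies, the asymptotics of the Bessel function $J_1$ give
$$|\hat u(\zeta)|^2\lesssim|\zeta|^{-3},\qquad|\hat u(\zeta)|^2=c_1|\zeta|^{-3}\Big(\cos^2\big(\tfrac{|\zeta|}8-\tfrac{3\pi}4\big)+o(1)\Big)\quad(|\zeta|\to\infty),$$
with $c_1>0$. For $\Phi=\sum\theta_k\varphi(n\cdot-k)$, whose terms have disjoint supports, the first bound yields
$$\theta^T\Gamma\theta\lesssim n^{-4}\int|\zeta||\hat\Phi|^2\lesssim n^{-4}\|\Phi\|_2\|\nabla\Phi\|_2\lesssim n^{-5}\sum\theta_k^2 .$$
On the other hand, $\|g_k\|^2=c_2n^{-2}\int|\hat u(n\zeta)|^2|\hat\psi(\zeta)|^2d\zeta$. By dominated convergence and the Riemann–Lebesgue lemma, $n^5\|g_k\|^2$ has a positive limit. The eigenvalues $\lambda_i$ of $\Gamma$ therefore satisfy
$$\max_i\lambda_i\lesssim n^{-5},\qquad\sum_i\lambda_i\gtrsim n^{-3}.$$

Draw the $\theta_k$ independently with density $\rho^{-1}\cos^2(\pi\theta_k/2\rho)$ on $[-\rho,\rho]$. The Fisher information matrix of this prior is $\pi^2\rho^{-2}\mathrm{Id}$, and that of the observation is $\Gamma/\sigma^2$. Let $(v_i)$ be orthonormal eigenvectors of $\Gamma$. By the van Trees inequality (Gill and Levit, 1995), any estimator of $v_i\cdot\theta$ has Bayes quadratic risk at least $(\lambda_i\sigma^{-2}+\pi^2\rho^{-2})^{-1}$.

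The functions $\lambda_i^{-1/2}\sum_kv_{ik}g_k$, for $\lambda_i>0$, are orthonormal. The coordinates of $u\star(h_\theta-h_0)$ on them are $\lambda_i^{1/2}v_i\cdot\theta$. By Bessel's inequality, any estimator of the image has Bayes risk at least
$$\sum_i\frac{\lambda_i}{\lambda_i\sigma^{-2}+\pi^2\rho^{-2}}\gtrsim\frac{n^{-3}}{n^{-5}\sigma^{-2}+n^{2\beta}} .$$
With $n\asymp\sigma^{-2/(2\beta+5)}$, this is of order $\sigma^{2(\beta+3/2)/(\beta+5/2)}$. ∎

## Appendix C. Proof of Theorem 3

For $\sigma$ bounded away from zero, $\theta=0$ proves the claim. We thus take $\sigma$ small, and use the notation and the reduction of Section B.1.

### C.1. Choice of the parameters

Without changing $\gamma$, lower $\beta$ so that
$$\beta=\gamma-\tfrac32\quad\text{if }\alpha\ge2,\qquad\qquad\beta=\tfrac{\alpha-1}2\quad\text{if }\alpha<2 .$$
In the second case $\gamma=\alpha$. In both cases $\beta+1<\alpha$, so we can fix $\vartheta$, independently of $\sigma$, with
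$$\alpha\vartheta>\beta+1 .\tag{8}$$
Put $\bar\alpha=\min(\alpha,2)$, $s_*=M^{-1/\bar\alpha}$ and $r_*=Ms_*\le\sqrt M$. The choice of $\beta$ gives
$$r_*^{2\beta+1}=M^{\gamma-1},\qquad\text{equivalently}\qquad s_*=\epsilon\,r_*^{2\beta+2}.\tag{9}$$
We now choose an exponent $\alpha_0\in(1,\alpha]$ and powers of two $r\ge1$, $\omega\ge1$ and $\ell$ such that
$$s\le\ell\le1,\qquad r\omega\asymp M\ell,\qquad R\ell\lesssim\omega\lesssim r\lesssim R,\qquad\ell^{\alpha_0}\lesssim s\omega/r .\tag{10}$$
The number $\ell$ will be the side of the leaves along the edges.

**Thin blur: $\epsilon\le s<s_*$.** Take
$$\alpha_0=\alpha,\qquad\omega=1,\qquad r\asymp(s/\epsilon)^{1/(2\beta+2)},\qquad\ell\asymp r/M .$$
By (9), $r\lesssim r_*$ and $sM/r\asymp M^{1-\gamma}r^{2\beta+1}\lesssim1$. So we can impose $s\le\ell\le1$, and the first three relations of (10) hold. For the last one, note that $s/r\asymp M^{-\gamma}r^{2\beta+1}$.

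- If $\alpha<2$, this quantity equals $(r/M)^\alpha$.
- If $\gamma\ge2$, it is at least $(r/M)^\gamma$, because $2\beta+1=2\gamma-2\ge\gamma$.
- If $\gamma<2\le\alpha$, it equals $(r/M)^2(M/r^2)^{2-\gamma}\gtrsim(r/M)^2$.

In each case $s/r\gtrsim\ell^\alpha$.

**Wide blur: $s_*\le s\le1$.** Take
$$\alpha_0=\bar\alpha,\qquad\ell=s,\qquad r\asymp\sqrt M\,s^{1-\bar\alpha/2},\qquad\omega\asymp\sqrt M\,s^{\bar\alpha/2}.$$
The last two expressions are at least $r_*$ and $1$ respectively, and (10) is immediate. From $r\gtrsim r_*$ and (9) we also get
$$s\,r^{-\beta-1/2}\lesssim sM^{(1-\gamma)/2}=\sigma Ms\asymp\sigma r\omega .\tag{11}$$

In both cases, choose $\hat\alpha$ in its grid with $\alpha_0\le\hat\alpha\le\alpha_0+1/J$. Then $t^{\hat\alpha}\asymp t^{\alpha_0}$ for $2^{-2J}\le t\le1$.

### C.2. Choice of the geometry

Starting from $[0,1]^2$, split the singular squares until their side is $s$. The $O(1)$ singular squares of side $s$ are declared junctions. The other squares obtained are Whitney squares $Q_0$, of sides $t_0\ge s$.

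On each $3Q_0$, fix a decomposition $u=a_0+\sum_iv_i$ with at most $q$ horizons. Then $f=a_0\star h+\sum_iv_i\star h$ on $Q_0$. Say that $v_i$ is *active* on a dyadic square $Q\subset Q_0$ if its graph meets $3Q$. Split $Q$ as long as its side exceeds $\ell$ and some horizon is active on it. The resulting leaves are ordinary. All sides are at least $s\ge\sigma^2\ge2^{-2J}$.

A Lipschitz graph is active on $O(t_0/t)$ subsquares of $Q_0$ of side $t$. The tree therefore has $O(J+1/\ell)=O(M)$ nodes. A leaf with an active horizon has side $\min(t_0,\ell)$, and the number of such leaves is
$$O\big(1/\ell+\log_2(\ell/s)\big).\tag{12}$$

Suppose that $v_i=a\mathbf 1\{x_2>g(x_1)\}$ is active on a node $Q$ of side $t$ and centre $c$. Write the Taylor polynomial of $g$ at $c_1$, of degree $\lceil\alpha_0\rceil-1$, in the form (3). Round its coefficients and put the resulting flow $P$ in slot $i$. For small $\sigma$, the integers are in the allowed range. All derivatives of $P$ are $O(1)$ on $[c_1-5t,c_1+5t]$, and Taylor's formula gives
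$$\|(g-P)(c_1+t\,\cdot)\|_{\mathbf C^\alpha[-5,5]}\lesssim t^{\alpha_0}.\tag{13}$$
In the wide case, $P$ is affine.

If $Q\ne Q_0$, then $v_i$ is also active on the parent of $Q$. By (13), the two polynomials differ by $O(t^{\hat\alpha})$ on $[c_1-t/2,c_1+t/2]$. Equivalence of norms on polynomials of degree less than $p$ gives $|z_j-z_j^+|\lesssim1$. Thus each node has code length $O(1)$, except the $O(J)$ squares $Q_0$, which cost $O(J)$ each. Therefore
$$\Lambda_{\mathfrak m}\lesssim J^2+1/\ell\lesssim M .\tag{14}$$

On a leaf with an active horizon, (10) gives $t^{\alpha_0}\lesssim s$. We can therefore fix a power of two $C_0$ such that $b=C_0s$ satisfies
$$(1+\|P'\|_\infty)s+\|g-P\|_\infty\le b\tag{15}$$
for all the flows of the leaves, the norms being taken on $[c_1-5t,c_1+5t]$. The model is now specified.

Finally we regularize the amplitudes. Convolve each of them with a smooth compactly supported kernel of width $1/R$, of integral one, whose moments of orders $1,\dots,p$ vanish. This changes $f$ by $O(R^{-\alpha})$ uniformly on each $Q_0$, and $R^{-2\alpha}\lesssim\epsilon$. We may therefore assume that $\|a\|_{\mathbf C^\alpha}\lesssim1$, and that $a(\cdot/R)$ and $(\nabla a)(\cdot/R)$ have derivatives $O(1)$ of all orders from $0$ to $p$.

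### C.3. Bandlet coefficients of a blurred edge

**Lemma 3.** *(i) Let $v=a\mathbf 1\{x_2>g(x_1)\}$ be active on a leaf $Q$, with flow $P$ and band $B$. On $Q$, the function $v\star h$ vanishes where $\eta<-1$ and equals $a\star h$ where $\eta>1$. There are coefficients $\theta_{m,k}=O(1)$ on $\mathcal B(Q,P,r,\omega)$ such that*
$$\Big\|\mathbf 1_B\,(v\star h)-\sum\theta_{m,k}e_{m,k}\Big\|^2+\sigma\sum w_{m,k}|\theta_{m,k}|\lesssim\sigma^2r\omega .$$
*(ii) If $Q$ is a junction, the same bound holds for $\mathbf 1_Qf$, with $(r,\omega)$ replaced by $(R,R)$.*

*Proof.* Translate so that $c_1=0$. For a function $\phi$ supported in $(-4,4)^2$, write
$$\phi_k(\xi)=\int\phi(\xi,\eta)e^{-i\pi k\eta/4}d\eta,\qquad\hat\phi(m,k)=\int\phi_k(\xi)e^{-i\pi m\xi/4}d\xi .$$
Below, $K\ge1$ is a power of two, and $k\sim K$ means $K\le\langle k\rangle<2K$. For a function of one variable and $\Omega\ge1$, let $\|\phi\|_{(\Omega)}$ be the $\mathbf C^\alpha$ norm of $\phi(\cdot/\Omega)$ on $[-4\Omega,4\Omega]$. This norm is nonincreasing in $\Omega$ and submultiplicative up to a constant.

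We use three standard facts. The first follows from the chain rule. The other two follow from Jackson's inequality and Parseval's identity (Nikol'skii, 1975).

**(F1)** If $\Phi$ and its derivatives up to order $\lceil\alpha\rceil$ are $O(1)$, and if the scalar or vector function $\phi$ satisfies $\|\phi'\|_{\mathbf C^{\alpha-1}[-4,4]}\lesssim\Omega$, then $\|\Phi\circ\phi\|_{(\Omega)}\lesssim1$.

**(F2)** If $\phi$ is supported in $(-4,4)$ and $\mu\ge0$, its Fourier coefficients satisfy $\sum_{|m|\ge\mu}|\hat\phi(m)|^2\lesssim\|\phi\|_{(\Omega)}^2(1+\mu/\Omega)^{-2\alpha}$.

**(F3)** If $\phi$ is supported in $[-3,3]^2$ and is $\beta'$-regular with constant $O(1)$, then $\sum_{\max(\langle m\rangle,\langle k\rangle)\ge K}|\hat\phi(m,k)|^2\lesssim K^{-2\beta'}$.

*Step 1: localization.* Let $\chi$ be smooth, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Let $v_0=v\,\chi(\xi)\chi(\eta)$. Denote by $U$ and $G$ the functions $v_0$ and $v_0\star h$ written in the coordinates $(\xi,\eta)$. For $\tau\in\mathbb R$ put
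$$\kappa^\tau(\xi,\eta)=C_0\,\kappa(\xi,\tau\xi+C_0\eta).$$
If $1+|\tau|\le C_0$, this function is supported in $[-1,1]^2$ and is $\beta$-regular with constant $O(1)$. A change of variables gives
$$G(\xi,\eta)=\iint\kappa^0(y,\eta')\,U\Big(\xi-\frac{sy}t,\ \eta-\eta'+\frac{P(t\xi)-P(t\xi-sy)}b\Big)\,dy\,d\eta' .\tag{16}$$
By $s\le t$ and (15), the blur moves $\xi$ by at most $1$, and $\eta$ by at most $1-\|g-P\|_\infty/b$. This proves the assertions for $|\eta|>1$. It also shows that $v\star h=v_0\star h$ on $B$, and that $G$ is supported in $(-4,4)^2$.

Expanding $G$ in the Hartley basis, we obtain
$$\mathbf 1_B\,(v\star h)=\sum_{\mathbb Z^2}\theta_{m,k}e_{m,k},\qquad|\theta_{m,k}|\lesssim\sqrt{ts}\,|\hat G(m,k)|\lesssim1 .$$
It suffices to prove one of the two bounds
$$\sum_{(m,k)\notin I_0}\theta_{m,k}^2\lesssim\sigma^2r\omega,\tag{17}$$
$$\sum_{(m,k)\notin I_n}|\theta_{m,k}|\lesssim2^{-n/4}\sigma r\omega\qquad\text{for all }n\ge0 .\tag{18}$$
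Under (17), keep only the coefficients in $I_0$, which have weight zero. Under (18), keep those in $I_{2J}$. Then
$$\sum w_{m,k}|\theta_{m,k}|\le2\sum_{n\ge0}\ \sum_{(m,k)\notin I_n}|\theta_{m,k}|\lesssim\sigma r\omega .$$
The squared truncation error is $O(2^{-J}\sigma^2r^2\omega^2)$, which is $O(\sigma^2r\omega)$ because $r\omega\lesssim M\le2^J$.

*Step 2: the sharp edge.* Put $\Omega_k=\omega\max(1,|k|/r)$. We claim that
$$\|U_k\|_{(\Omega_k)}\lesssim1/\langle k\rangle .\tag{19}$$
Let $d(\xi)=(g-P)(t\xi)/b$. By (13) and (10), $\|d\|_{\mathbf C^\alpha[-4,4]}\lesssim\omega/r\lesssim1$. We have
$$U_k(\xi)=e^{-i\pi kd(\xi)/4}\int_0^\infty A(\xi,\zeta)e^{-i\pi k\zeta/4}d\zeta,$$
where
$$A(\xi,\zeta)=a\big(t\xi,g(t\xi)+b\zeta\big)\,\chi(\xi)\,\chi\big(d(\xi)+\zeta\big).$$
Since $|k|\omega/r\le\Omega_k$, (F1) shows that the exponential factor has $\|\cdot\|_{(\Omega_k)}\lesssim1$.

The derivative of $\xi\mapsto R\,(t\xi,g(t\xi)+b\zeta)$ has $\mathbf C^{\alpha-1}$ norm $O(Rt)=O(\omega)$. Apply (F1) to $a(\cdot/R)$, $(\partial_2a)(\cdot/R)$, $\chi$ and $\chi'$, and recall that $b\lesssim1$. This gives
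$$\|A(\cdot,\zeta)\|_{(\omega)}+\|\partial_\zeta A(\cdot,\zeta)\|_{(\omega)}\lesssim1$$
uniformly in $\zeta$. Moreover $A$ vanishes for $\zeta\ge4$. This proves (19) for $k=0$, and one integration by parts in $\zeta$ proves it for $k\ne0$.

*Step 3: thin blur.* The Fourier transform of (16) in $\eta$ is
$$G_k(\xi)=\int_{-1}^1\kappa^0_k(y)\,U_k(\xi-sy/t)\,e^{i\varphi_y(\xi)}dy,\qquad\varphi_y(\xi)=\frac{\pi k}{4b}\big(P(t\xi)-P(t\xi-sy)\big).$$
The derivatives of $P$ are bounded, so every derivative of $\varphi_y$ of positive order is $O(|k|t)$ on $[-4,4]$. Here $\omega=1$, and (10) gives $rt\lesssim1$. Thus $|k|t\lesssim\Omega_k$. By (F1), (19), the Cauchy–Schwarz inequality and Parseval's identity,
$$\|G_k\|_{(\Omega_k)}^2\lesssim\langle k\rangle^{-2}\Big(\int|\kappa^0_k|\Big)^2\lesssim\langle k\rangle^{-2}\sum_m|\widehat{\kappa^0}(m,k)|^2 .$$
Then (F2) and (F3) give
$$\sum_{k\sim K}\sum_{|m|\ge\mu}\theta_{m,k}^2\lesssim ts\,K^{-2\beta-2}(1+\mu/\Omega_K)^{-2\alpha}.$$
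To cover the complement of $I_0$, use $\mu=(r/2K)^\vartheta$ for $K<r$, and $\mu=0$ for $K\ge r$. By (8),
$$\sum_{(m,k)\notin I_0}\theta_{m,k}^2\lesssim\ell s\,r^{-2\beta-2}\Big(1+\sum_{K<r}(K/r)^{2(\alpha\vartheta-\beta-1)}\Big)\lesssim\ell\epsilon\asymp\sigma^2r .$$
This is (17).

*Step 4: wide blur.* Now $t=s$ and $P$ is affine, with some slope $\tau$. Formula (16) becomes $G=U\star\kappa^\tau$, so that $\hat G=\hat U\,\widehat{\kappa^\tau}$. By (19) and (F2),
$$\sum_{k\sim K}\sum_{|m|\ge\mu}|\hat U(m,k)|^2\lesssim K^{-1}(1+\mu/\Omega_K)^{-2\alpha}.$$
The Cauchy–Schwarz inequality and (F3) yield
$$\sum_{k\sim K}\sum_{|m|\ge\mu}|\theta_{m,k}|\lesssim s\,K^{-\beta-1/2}(1+\mu/\Omega_K)^{-\alpha}.$$
We sum this bound over the complement of $I_n$ in three ranges.

- For $K<r$, take $\mu=2^n\omega(r/2K)^\vartheta$. By (8), the sum is $O(sr^{-\beta-1/2}2^{-n\alpha})$.
- For $r\le K\le2^{n/2-1}r$, take $\mu=2^n\omega$. Since $\Omega_K\le2^{n/2}\omega$, the sum is $O(sr^{-\beta-1/2}2^{-n\alpha/2})$.
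- For the remaining $K$, take $\mu=0$. The sum is $O(sr^{-\beta-1/2}2^{-n/4})$.

Together with (11), this gives (18) and completes the proof of (i).

*Step 5: junctions.* Here $t=s$, $P\equiv c_2$ and $B=Q$. Repeat the localization of Step 1 with the scene $u$ in place of $v$. Then $\hat G=\hat U\,\widehat{\kappa^0}$. Lemma 2 gives $\|\Delta_yU\|_2^2\lesssim|y|/s$, so $\sqrt s\,U$ is $1/2$-regular with constant $O(1)$. By (F3) and the Cauchy–Schwarz inequality,
$$\sum_{K\le\max(\langle m\rangle,\langle k\rangle)<2K}|\theta_{m,k}|\lesssim\sqrt s\,K^{-\beta-1/2}.$$
For the parameters $(R,R)$, the set $I_n$ contains all pairs with $|m|,|k|\le2^nR$. The sum outside $I_n$ is therefore $O\big((2^nR)^{-\beta-1/2}\big)$, which is $O(2^{-n/2}\sigma R^2)$ by (7). This is (18). ∎

### C.4. End of the proof

On an ordinary leaf, an inactive horizon contributes either $0$ or $a\star h$. Since $\|h\|_{L^1}\lesssim1$, the functions $a_0\star h$ and $a\star h$ have bounded $\mathbf C^\alpha$ norms. By Lemma 3, on this leaf $f$ is the sum of a $\mathbf C^\alpha$ function and, for each flow, of a band term and a $\mathbf C^\alpha$ function multiplied by $\mathbf 1\{\eta>1\}$.

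By Jackson's theorem, a function of bounded $\mathbf C^\alpha$ norm on a square of side $t$ is uniformly within $O((t/n)^\alpha)$ of a polynomial of degree $n\ge p$ in each variable. With $n=p+\lfloor Rt\rfloor$, the error is $O(R^{-\alpha})$, so the total squared error of these terms is $O(\epsilon)$. The approximating polynomials are bounded, hence so are their Chebyshev coefficients. The number of polynomial atoms is
$$O\Big(\sum_{\text{leaves}}(1+R^2t^2)\Big)=O(M).$$

By Lemma 3 and (4), each band term contributes $O(\sigma^2r\omega)$ to the squared error and to the penalty. The logarithm in (12) vanishes in the wide case, while $r\omega\lesssim R$ in the thin case. By (10), all the band terms together contribute
$$O\Big(\sigma^2r\omega\big(1/\ell+\log_2(\ell/s)\big)\Big)=O\big(\sigma^2(M+RJ)\big)=O(\sigma^2M).$$
The $O(1)$ junctions contribute $O(\sigma^2R^2)$. By (14), the code length contributes $O(\sigma^2M)$. All coefficients are $O(1)$, hence at most $1/\sigma$ for small $\sigma$. The sum of all contributions is $O(\sigma^2M)=O(\sigma^{2\gamma/(\gamma+1)})$. ∎

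## Bibliography

A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

V. Chandrasekaran, M. Wakin, D. Baron and R. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory* 55, 2009.

N. Cuvelle-Magar and S. Mallat. Beyond sparse denoising in frames: minimax estimation with a scattering transform. arXiv:2510.19612, 2025.

D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1997.

D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27, 1999.

Ch. Dossal, E. Le Pennec and S. Mallat. Bandlet image estimation with model selection. *Signal Processing* 91, 2011. arXiv:0809.3092.

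R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

A. Goldenshluger and A. Zeevi. Recovering convex boundaries from blurred and noisy observations. *Ann. Statist.* 34, 2006.

P. Hall and P. Qiu. Nonparametric estimation of a point-spread function in multivariate problems. *Ann. Statist.* 35, 2007.

C. Huang, G. Cheang and A. Barron. Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Preprint, Yale University, 2008.

M. Imaizumi and K. Fukumizu. Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.* 23, 2022.

A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.

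E. Le Pennec and S. Mallat. Bandelet image approximation and compression. *Multiscale Model. Simul.* 4, 2005.

S. Mallat and G. Peyré. Orthogonal bandlet bases for geometric images approximation. *Comm. Pure Appl. Math.* 61, 2008.

P. Massart and C. Meynet. The Lasso as an $\ell_1$-ball model selection procedure. *Electron. J. Stat.* 5, 2011. See also arXiv:1007.4791.

Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

S. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer, 1975.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

J. Romberg, M. Wakin and R. Baraniuk. Multiscale wedgelet image analysis: fast decompositions and modeling. *Proc. IEEE ICIP*, 2002.
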